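\documentclass[11pt]{article}

\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{enumitem}
\usepackage[margin=1in]{geometry}
\usepackage{booktabs}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\lpecc}{\mathrm{LP}_{\mathrm{ECC}}}
\newcommand{\lpvc}{\mathrm{LP}_{\mathrm{VC}}}
\newcommand{\minecc}{\textsc{MinECC}}
\newcommand{\vc}{\textsc{Vertex Cover}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\opt}[1]{\OPT(#1)}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\Trim}{\textsf{TrimColors}}
\newcommand{\FindSplit}{\textsf{FindSplit}}
\newcommand{\Pick}{\textsf{PickColors}}
\newcommand{\Toll}{\textsf{TollECC}}

\title{A Combinatorial Algorithm for Edge-Colored Clustering\\ that Attains the LP Bound in Nearly Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

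\begin{document}
\maketitle

\begin{abstract}
Edge-colored clustering groups the nodes of a hypergraph according to the categories of the multiway interactions they take part in. With $k$ colors and edges of size at most $r$, rounding the canonical linear program gives the approximation factor $\min\{2-2/k,\,2-2/(r+1)\}$, which equals the integrality gap. Han and Veldt recently obtained the first of these two terms from a maximum flow computation. We give a deterministic combinatorial algorithm that attains the whole bound for all $k\ge3$ and $r\ge2$, including the factor $4/3$ for graphs. It runs in $O(\mu\log^2W)$ time on a hypergraph of size $\mu$ with integer weights of total $W$, and it solves neither a linear program nor a maximum flow problem. Stopping it early gives the first linear-time algorithm with a factor below $2$.
\end{abstract}

\section{Introduction}
Data about groups often comes with labels. A paper ties its authors to a field, a recipe ties its ingredients to a cuisine, and a shopping trip ties several products to a purpose. Such data forms a hypergraph with colored edges, and one would like to infer a label for each node from the labels of its groups. Minimum edge-colored clustering (\minecc{})~\cite{amburg} makes this precise. Each node receives one color, and we pay the weight of every edge that has a node of the wrong color. The problem is NP-hard, and its approximation algorithms have so far presented a tradeoff. The strongest guarantees require solving a large linear program (LP), while the combinatorial algorithms that scale to large inputs have weaker ones. We show that the LP guarantee can be had at nearly the cost of reading the input.

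\textbf{Related work.}
Let $k$ be the number of colors, $r$ the largest edge size, $\mu$ the sum of the edge sizes, and
\[
q=\min\{k,\,r+1\}.
\]
Angel et al.~\cite{angel} introduced the problem on graphs, and Amburg, Veldt, and Benson~\cite{amburg} gave the first approximation algorithms for hypergraphs. Veldt~\cite{veldt} rounded the canonical LP within a factor $2-2/q$ and proved that this is its integrality gap. His factor $4/3$ for graphs rests on an analysis of 46 auxiliary LPs. He also gave linear-time 2-approximations through a reduction to \vc{}. Han and Veldt~\cite{hanveldt} then obtained a $(2-2/k)$-approximation by solving the \vc{} LP with one maximum flow and applying the rounding of Hochbaum~\cite{hochbaum}. Their network has $O(\mu+k^2|V|)$ arcs, so their algorithm takes $(\mu+k^2|V|)^{1+o(1)}$ time if the flow is computed by the interior point method of Chen et al.~\cite{chen}. Their guarantee does not improve when edges are small, and it tends to $2$ with $k$ even on graphs. To our knowledge these remain the best published bounds in terms of $k$ and $r$; see the recent account in~\cite{sairam}. Slower \vc{} algorithms~\cite{bye,karakostas} give incomparable factors that tend to $2$ with the number of edges.

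Our algorithms draw on several known ideas. We subtract weight from small cliques as in the local ratio method of Bar-Yehuda and Even~\cite{bye}, and we give priorities to colors as in~\cite{amburg,veldt}. Reading an approximate vertex cover from the breadth-first layers of a matching with no short augmenting path is due to Feige, Mansour, and Schapire~\cite{fms}. Faour, Fuchs, and Kuhn~\cite{ffk} used it for a distributed $(2-2/k+\delta)$-approximation on $k$-colored graphs, with complexity polynomial in $1/\delta$. The principle that constant slack forces such layers to grow geometrically appears in work on load balancing~\cite{abl} and densest subgraphs~\cite{gt}.

\textbf{Our contributions.}
Our main result (Theorem~\ref{thm:main}) is a deterministic combinatorial $(2-2/q)$-approximation for all $k\ge3$ and $r\ge2$. For integer weights of total $W$ it runs in $O(\mu\log_q^2W)$ time. It improves on the theorem of Han and Veldt in three ways (see Table~\ref{tab:compare}).
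\begin{itemize}[leftmargin=20pt]
\item \emph{Approximation factor.} The factor is smaller whenever $r<k-1$, and no analysis against the canonical LP can improve it. At nearly the same cost, $r$ can be replaced by the \emph{average} size $\bar r$ of the edges that an optimal solution leaves unsatisfied. This is stronger than the guarantee stated in~\cite{veldt} when large edges are rare, although the analysis there can be reweighted to give LP-based bounds of a similar type.
\item \emph{Runtime.} The $k^2|V|$ term disappears, and the maximum flow computation is replaced by logarithmically many rounds of breadth-first and depth-first search.
\item \emph{Linear time.} For any constant $c\ge1$, the factor $2-2/q+q^{-c}$ is attained in $O(\mu)$ time. Earlier linear-time algorithms had factor $2$.
\end{itemize}
There are two main steps. We show that rounding needs much less than an optimal solution to the \vc{} LP, and that what it does need can be computed with an error that decays exponentially in the number of rounds. We then show that the constraints of the canonical LP that the \vc{} LP lacks can be replaced by penalties fixed in advance.

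\begin{table}[t]
\caption{Guarantees for \minecc{} with $k\ge3$ and $r\ge2$. Here $q=\min\{k,r+1\}$ and $\bar r\le r$.}
\label{tab:compare}
\begin{center}
\begin{tabular}{lll}
\toprule
 & Factor & Runtime\\
\midrule
Veldt~\cite{veldt} & $2-2/q$ & solves the canonical LP\\
Veldt~\cite{veldt}; Han and Veldt~\cite{hanveldt} & $2$ & $O(\mu)$\\
Han and Veldt~\cite{hanveldt} & $2-2/k$ & $(\mu+k^2|V|)^{1+o(1)}$\\
\midrule
Theorem~\ref{thm:main}(a) & $2-2/q+q^{-c}$ & $O(\mu)$\\
Theorem~\ref{thm:main}(b) & $2-2/q$ & $O(\mu\log_q^2W)$\\
Theorem~\ref{thm:main}(c) & $\min\{2-2/k,\,2-2/(\bar r+1)\}$ & $O(\mu\log^2(rW))$\\
\bottomrule
\end{tabular}
\end{center}
\end{table}

\section{Preliminaries}
\label{sec:prelim}
We follow the notation of~\cite{hanveldt}. The input is a hypergraph $H=(V,E,C,\ell)$ with colors $C=[k]$ and an edge coloring $\ell\colon E\to C$. Edges are nonempty, every node lies in an edge, and every color is used. Each edge has a positive integer weight $w(e)$, and $W=w(E)$, so that $k\le|E|\le W$. As in $w(E)$, a numerical function applied to a set denotes a sum. We write $E(u)$ for the edges containing node $u$, $E_i(u)$ for those among them of color $i$, and $C(u)$ for the set of their colors. The accuracy parameter $\delta$ is always the reciprocal of a positive integer. All numbers in our algorithms have $O(\log(\mu W/\delta))$ bits, and an arithmetic operation on them counts as one step.

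The canonical relaxation of \minecc{} is
\begin{equation}
\begin{array}{lll}
\min & \sum_{e\in E}w(e)z_e &\\[2pt]
\text{s.t.} & z_e\ge x_u^{\ell(e)} & \forall e\in E,\ u\in e\\[2pt]
& \sum_{i\in C}x_u^i=k-1 & \forall u\in V\\[2pt]
& 0\le x_u^i\le1,\quad 0\le z_e\le1 & \forall u\in V,\ i\in C,\ e\in E.
\end{array}
\tag{$\lpecc$}
\end{equation}
We use it only in the analysis. Every feasible solution satisfies
\begin{equation}
\label{eq:clique}
\sum_{i\in C'}x_u^i\ge|C'|-1\qquad\text{for all $u\in V$ and $C'\subseteq C$.}
\end{equation}

\textbf{Vertex-cover reduction.}
Two edges form a \emph{bad pair} if they intersect and differ in color. A set $I\subseteq E$ is \emph{satisfiable} if it contains no bad pair. In that case, giving each node the color of its edges in $I$ satisfies all of $I$. Thus \minecc{} asks for a satisfiable set $I$ of minimum \emph{cost} $w(E\setminus I)$, and we write $\OPT$ for this minimum. This is a \vc{} problem on the graph of bad pairs~\cite{veldt}, with relaxation
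\begin{equation}
\begin{array}{lll}
\min & \sum_{e\in E}w(e)x_e&\\[2pt]
\text{s.t.} & x_e+x_f\ge1 & \text{for every bad pair }(e,f)\\[2pt]
& x_e\ge0 & \forall e\in E.
\end{array}
\tag{$\lpvc$}
\end{equation}
This LP has an optimal solution with values in $\{0,1/2,1\}$~\cite{nt}. By~\eqref{eq:clique}, the $z$-part of any feasible solution to $\lpecc$ is feasible for $\lpvc$. The optimal values therefore satisfy $\opt{\lpvc}\le\opt{\lpecc}\le\OPT$. For $A\subseteq E$, let $N(A)$ be the set of edges that form a bad pair with some edge of $A$.

\section{A Linear-Time Reduction to Few Colors per Node}
\label{sec:trim}
If $c$ edges of distinct colors share a node, every solution pays for at least $c-1$ of them. Paying for all of them loses a factor of at most $c/(c-1)$. The 2-approximation of Han and Veldt~\cite{hanveldt} applies this local ratio step with $c=2$. Algorithm~\ref{alg:trim} applies it with $c=3$ or $c=4$, which loses less and leaves a simpler instance to be solved.

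\begin{algorithm}[ht]
\caption{\Trim$(H,w,c)$}
\label{alg:trim}
\begin{algorithmic}
\State $w'\gets w$
\For{$u\in V$}
\State Place the edges $e\in E(u)$ with $w'(e)>0$ into buckets by color
\While{at least $c$ buckets are nonempty}
\State Take one edge from each of $c$ buckets, and let $\gamma$ be their smallest $w'$-value
\State Lower $w'$ by $\gamma$ on these edges, and remove from the buckets those that reach $0$
\EndWhile
\EndFor
\State \Return the hypergraph $H'$ with edges $E'=\{e\colon w'(e)>0\}$ and weights $w'$
\end{algorithmic}
\end{algorithm}

\begin{lemma}
\label{lem:trim}
For $c\in\{3,4\}$, Algorithm~\ref{alg:trim} runs in $O(\mu)$ time, and every node meets at most $c-1$ colors in $H'$. Moreover, let $(x,z)$ be feasible for $\lpecc$ on $H$, let $a_e\ge c/(c-1)$ for all $e\in E$, and let $I\subseteq E'$. Then
\[
w'(E'\setminus I)\le\sum_{e\in E'}a_ew'(e)z_e\quad\Longrightarrow\quad w(E\setminus I)\le\sum_{e\in E}a_ew(e)z_e .
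\]
\end{lemma}
\begin{proof}
If we keep a list of the nonempty buckets, each iteration of the inner loop takes constant time and removes an edge. Node $u$ is therefore processed in $O(|E(u)|)$ time. Afterwards it meets at most $c-1$ colors of positive weight, and weights never increase.

By~\eqref{eq:clique}, the $c$ edges in an iteration satisfy $\sum z_e\ge c-1$, and hence $c\gamma\le\sum a_e\gamma z_e$. Summing over all iterations gives
\[
\sum_{e\in E}(w(e)-w'(e))\le\sum_{e\in E}a_e(w(e)-w'(e))z_e .
\]
The implication follows because $w(E\setminus I)\le w'(E'\setminus I)+\sum_{e\in E}(w(e)-w'(e))$.
\end{proof}

\section{A $(2-2/k)$-Approximation without Maximum Flows}
\label{sec:k}
This section develops the subroutine behind all of our results. We first identify what the rounding step requires, and then show how to compute it with a few blocking flows.

\subsection{The rounding algorithm}
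Let $0<\lambda<1$. A \emph{$(\lambda,\delta)$-split} is a partition $(A,B,R)$ of $E$ in which $A$ is satisfiable, $B=N(A)$, and
\begin{equation}
\label{eq:split}
w(R)+(1+\lambda)\,w(B)\le2(1+\delta)\,\opt{\lpvc}.
\end{equation}
Assigning the values $0$, $1$, $1/2$ to $A$, $B$, $R$ gives a feasible solution to $\lpvc$. With $\lambda=1$ and $\delta=0$, condition~\eqref{eq:split} would say that this solution is optimal. A smaller $\lambda$ discounts the edges of value $1$. Hochbaum's rounding~\cite{hochbaum} loses nothing on those edges, so it can afford the discount.

\begin{lemma}
\label{lem:round}
Let $m\ge3$, let $(A,B,R)$ be a $(\frac1{m-1},\delta)$-split, and let $J\subseteq R$ be satisfiable with $w(J)\ge w(R)/m$. Then $A\cup J$ is satisfiable and costs at most $(1+\delta)(2-2/m)\opt{\lpvc}$.
\end{lemma}
\begin{proof}
The union is satisfiable because $J$ avoids $N(A)$. Its cost is at most
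\[
w(B)+\Big(1-\frac1m\Big)w(R)=\Big(1-\frac1m\Big)\Big(w(R)+\Big(1+\frac1{m-1}\Big)w(B)\Big),
\]
and we apply~\eqref{eq:split}.
\end{proof}

For $m=k$, we can take $J$ to be the heaviest color class in $R$.

\textbf{Key challenge.} To reach the factor $2-2/k$ itself, we need $\delta$ of order $1/(kW)$, so the runtime can depend only polylogarithmically on $1/\delta$. We also need a flow network whose size is linear for every $k$ and whose paths are short. Finally, the set $A$ must be satisfiable even though the flow from which we read it is not maximum. We ensure this by keeping the flow symmetric.

\subsection{Reduction to a flow network}
The network of Han and Veldt has arcs for every pair of colors at a node. We compress these using a grid, a device familiar from small-depth circuits for the complement of an identity matrix (see~\cite{js} for background). For each node $u$, place the colors of $C(u)$ in distinct cells of a square grid of side $\lceil\sqrt{|C(u)|}\rceil$. The rows and columns of this grid are the \emph{lines} of $u$. An edge $e\in E(u)$ \emph{lies on} the row and the column that contain $\ell(e)$. Two distinct rows, or two distinct columns, of the same grid are \emph{parallel}. Two edges form a bad pair exactly when they lie on a pair of parallel lines.

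For a positive integer $K$, build the following network.
\begin{enumerate}[leftmargin=20pt]
\item Create a source $s$, a sink $t$, nodes $\alpha_e,\beta_e$ for each edge $e$, and nodes $\alpha_P,\beta_P$ for each line $P$.
\item For each edge $e$, add arcs $(s,\alpha_e)$ and $(\beta_e,t)$ of capacity $Kw(e)$.
\item Whenever $e$ lies on $P$, add arcs $(\alpha_e,\alpha_P)$ and $(\beta_P,\beta_e)$ of infinite capacity.
\item For each ordered pair $(P,Q)$ of parallel lines, add an arc $(\alpha_P,\beta_Q)$ of infinite capacity.
\end{enumerate}
We call the arcs of steps 3 and 4 \emph{inner} arcs. A node $u$ gives rise to $O(|E(u)|)$ of them, so the total number of arcs is $M=O(\mu)$. Every $s$-$t$ path has the form $s,\alpha_e,\alpha_P,\beta_Q,\beta_f,t$. Such a path through $\alpha_e$ and $\beta_f$ exists if and only if $(e,f)$ is a bad pair.

The network is skew-symmetric in the sense of Goldberg and Karzanov~\cite{gk}. Let $v\mapsto\bar v$ exchange $s$ with $t$ and each $\alpha$-node with the corresponding $\beta$-node. The \emph{mirror} of an arc $(v,v')$ is the arc $(\bar v',\bar v)$, which has the same capacity. A flow is \emph{symmetric} if it agrees on every arc and its mirror.

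Call a residual arc \emph{usable} if its residual capacity is at least $2$, and call a path usable if all of its arcs are. For a symmetric flow, the mirror of a usable path from $v$ to $v'$ is a usable path of the same length from $\bar v'$ to $\bar v$. The threshold $2$ lets us push an integer amount along a path and its mirror together, even when they share arcs.

\subsection{Computing a split}
Algorithm~\ref{alg:split} augments only along short paths and then chooses $A$ from the breadth-first layers.

\begin{algorithm}[ht]
\caption{\FindSplit$(H,w,\lambda,\delta)$}
\label{alg:split}
\begin{algorithmic}
\State If there is no bad pair, \Return $(E,\emptyset,\emptyset)$
\State $h\gets\lceil\log(3/\delta)/\log(1/\lambda)\rceil$
\State Build the network with $K=\lceil2M/\delta\rceil$, and start with the flow $\phi=0$
\While{there is a usable $s$-$t$ path with at most $12h$ arcs}
\State Let $\mathcal P$ be a shortest such path, and let $\bar{\mathcal P}$ be its mirror
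\State Push $\gamma$ units along each of $\mathcal P$ and $\bar{\mathcal P}$, for the largest feasible integer $\gamma$
\EndWhile
\State Let $\dist(v)$ be the length of a shortest usable path from $s$ to $v$ ($\infty$ if there is none)
\For{$j=0,\dots,h$}
\State $A_j\gets\{e\colon\dist(\alpha_e)\le6j+1\}$ and $B_j\gets\{e\colon\dist(\beta_e)\le6j-2\}$
\EndFor
\State $A\gets A_j$ for a $j\in\{0,\dots,h-1\}$ that minimizes $w(E\setminus A_j)+\lambda w(B_{j+1})$
\State \Return $(A,\ N(A),\ E\setminus(A\cup N(A)))$
\end{algorithmic}
\end{algorithm}

\begin{lemma}
\label{lem:time}
The flow $\phi$ remains integral and symmetric, and Algorithm~\ref{alg:split} can be implemented in $O(\mu h^2)$ time.
\end{lemma}
\begin{proof}
Adding the same integer amount along a path and its mirror preserves both properties. For a residual arc $a$ on $\mathcal P$ or $\bar{\mathcal P}$, let $n_a\in\{1,2\}$ be the number of these two paths that use it, and let $\mathrm{res}(a)\ge2$ be its residual capacity. Both paths are shortest usable paths, so they never traverse an arc in opposite directions. Hence $\gamma=\min_a\lfloor\mathrm{res}(a)/n_a\rfloor\ge1$. An arc attaining this minimum is left with residual capacity at most $1$ and becomes unusable.

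We group the augmentations into phases, following Dinitz~\cite{dinitz}. A phase begins by computing the usable distances $d(v)$ from $s$, and proceeds if $d(t)\le12h$. Call a residual arc $(v,v')$ \emph{rising} if $d(v')=d(v)+1\le d(t)$. We claim that throughout the phase every usable arc satisfies $d(v')\le d(v)+1$. While this holds, no usable $s$-$t$ path is shorter than $d(t)$, and those of length $d(t)$ consist of rising arcs. This applies to both $\mathcal P$ and $\bar{\mathcal P}$. An augmentation therefore increases residual capacity only on reversals of rising arcs. This preserves the claim, and shows that an unusable rising arc stays unusable for the rest of the phase.

We find the paths by depth-first search over usable rising arcs, restarting from $s$ after each augmentation. An arc that is unusable or leads to a dead end is discarded for the rest of the phase. There are $O(M)$ discards and $O(M)$ augmentations, and each augmentation takes $O(h)$ time. When the search fails, the usable distance from $s$ to $t$ exceeds $d(t)$. So there are at most $12h$ phases, each taking $O(Mh)$ time.

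The remaining steps take $O(\mu h)$ time. In particular, $A$ is satisfiable by Lemma~\ref{lem:layers} below, so we can find $N(A)$ by marking each node covered by $A$ with its color and then scanning all edges.
\end{proof}

\begin{lemma}
\label{lem:layers}
For $0\le j<h$, the set $A_j$ is satisfiable and $N(A_j)\subseteq B_{j+1}$. For $0\le j\le h$,
\begin{equation}
\label{eq:layers}
w(E\setminus A_j)+w(B_j)\le2\,\opt{\lpvc}+M/K .
\end{equation}
\end{lemma}
\begin{proof}
Let $j<h$, let $e\in A_j$, and let $(e,f)$ be a bad pair. Three inner arcs lead from $\alpha_e$ to $\beta_f$, and inner arcs are always usable. So $\dist(\beta_f)\le6j+4$, which means $f\in B_{j+1}$. Suppose that also $f\in A_j$. Mirroring a shortest usable path from $s$ to $\alpha_f$ gives a usable path from $\beta_f$ to $t$ with at most $6j+1$ arcs. Then $\dist(t)\le12j+5\le12h$, contrary to the stopping rule. Hence $A_j$ is satisfiable.

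For~\eqref{eq:layers}, note that the network is acyclic, so $\phi$ decomposes into $|\phi|$ paths from $s$ to $t$ that carry one unit each. Let $x$ be optimal for $\lpvc$. A path through $\alpha_e$ and $\beta_f$ has $x_e+x_f\ge1$. For each edge $e$, at most $Kw(e)$ paths pass through $\alpha_e$, and at most $Kw(e)$ pass through $\beta_e$. Summing over the paths gives
\[
|\phi|\le2K\,\opt{\lpvc}.
\]

Now fix $j\le h$. For $e\notin A_j$ the arc $(s,\alpha_e)$ is unusable, so it carries at least $Kw(e)-1$ paths. For $f\in B_j$ the arc $(\beta_f,t)$ is unusable because $\dist(t)>12h$, so it carries at least $Kw(f)-1$ paths. Consider a path that is counted in both ways. If each of its three inner arcs carried at least two units, their reversals would be usable. We would then have $\dist(\alpha_e)\le\dist(\beta_f)+3\le6j+1$, contradicting $e\notin A_j$. The path therefore has an inner arc to itself, so at most $M-2|E|$ paths are counted twice. It follows that
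\[
|\phi|\ge\big(Kw(E\setminus A_j)-|E|\big)+\big(Kw(B_j)-|E|\big)-\big(M-2|E|\big).
\]
Combining the two bounds on $|\phi|$ proves~\eqref{eq:layers}.
\end{proof}

\begin{theorem}
\label{thm:split}
Algorithm~\ref{alg:split} returns a $(\lambda,\delta)$-split in $O(\mu h^2)$ time, where $h=\lceil\log(3/\delta)/\log(1/\lambda)\rceil$.
\end{theorem}
\begin{proof}
Only~\eqref{eq:split} remains to be shown. We may assume that there is a bad pair, so $\opt{\lpvc}\ge1$. The right side $\Phi$ of~\eqref{eq:layers} then satisfies $\Phi\le2(1+\delta/4)\opt{\lpvc}$.

If $\lambda w(B_{j+1})\le w(B_j)$ for some $1\le j<h$, then $w(E\setminus A_j)+\lambda w(B_{j+1})\le\Phi$ by~\eqref{eq:layers}. Otherwise the layers grow geometrically, and $w(B_1)\le\lambda^{h-1}w(B_h)\le\lambda^{h-1}\Phi$. In that case
\[
w(E\setminus A_0)+\lambda w(B_1)\le(1+\lambda^h)\Phi\le(1+\delta/3)\Phi .
\]
In both cases, the index $j$ chosen by the algorithm and the returned partition $(A,B,R)$ satisfy
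\begin{align*}
w(R)+(1+\lambda)w(B)&=w(E\setminus A_j)+\lambda w(N(A_j))\le w(E\setminus A_j)+\lambda w(B_{j+1})\\
&\le(1+\delta/3)\Phi\le2(1+\delta)\opt{\lpvc}.\qedhere
\end{align*}
\end{proof}

\textbf{Improved runtime.} We can now remove the maximum flow from the $(2-2/k)$-approximation.

\begin{theorem}
\label{thm:k}
For $k\ge3$, a solution of cost at most $(1+\delta)(2-2/k)\opt{\lpvc}$ can be found in $O(\mu(1+\log_k(1/\delta))^2)$ time.
\end{theorem}
\begin{proof}
Compute a split with $\lambda=1/(k-1)$, for which $h=O(1+\log_k(1/\delta))$. Then apply Lemma~\ref{lem:round} with $m=k$, taking $J$ to be the heaviest color class in $R$.
\end{proof}

The cost is an integer, and by half-integrality $(2-2/k)\opt{\lpvc}$ is a multiple of $1/k$. With $\delta=1/(2kW)$ the additive error is less than $1/k$, so the cost is at most $(2-2/k)\opt{\lpvc}$. This is the guarantee of Han and Veldt, in $O(\mu\log_k^2W)$ time.

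\section{A Combinatorial $(2-2/(r+1))$-Approximation}
\label{sec:r}
No rounding of $\lpvc$ alone can give a factor below $2$ that depends only on $r$. On a star whose $k$ edges have unit weights and distinct colors, $\opt{\lpvc}=k/2$ while $\OPT=k-1$. The obstacle is a node that meets many colors, which is what Algorithm~\ref{alg:trim} removes.

\subsection{Rounding with two colors per node}
Let $F$ be a set of edges in which every node meets at most two colors, and let $p(e)\ge0$ be integers. For $e\in F$, let $\Gamma(e)$ be the set of colors of the edges of $F$ that form a bad pair with $e$. Each node of $e$ contributes at most one color, so $|\Gamma(e)|\le|e|$. In a random ordering of the colors, $\ell(e)$ precedes all of $\Gamma(e)$ with probability at least $1/(|e|+1)$. Algorithm~\ref{alg:pick} achieves the corresponding bound deterministically, in the manner of greedy algorithms for weighted independent sets~\cite{sty}. It maintains a set $U$ of pending edges and, for each color $i$, the score
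\[
\sigma_i=\sum_{e\in U\colon\ell(e)=i}|\Gamma(e)|\,p(e)-\sum_{e\in U\colon i\in\Gamma(e)}p(e).
\]

\begin{algorithm}[ht]
\caption{\Pick$(F,p)$}
\label{alg:pick}
\begin{algorithmic}
\State $U\gets F$ and $J\gets\emptyset$
\While{some color has not been picked}
\State Pick a new color $i$ with $\sigma_i\ge0$
\State Move the edges of color $i$ from $U$ to $J$, and discard from $U$ all edges $e$ with $i\in\Gamma(e)$
\EndWhile
\State \Return $J$
\end{algorithmic}
\end{algorithm}

\begin{lemma}
\label{lem:pick}
In $O(\mu)$ time, Algorithm~\ref{alg:pick} returns a satisfiable set $J\subseteq F$ with $\sum_{e\in J}(|e|+1)p(e)\ge p(F)$.
\end{lemma}
\begin{proof}
The contributions of each pending edge to the scores cancel, so $\sum_i\sigma_i=0$. A color that has been picked has score $0$, since both of its sums are empty. As long as unpicked colors remain, one of them therefore has a nonnegative score. If $e,f\in F$ form a bad pair and $\ell(e)$ is picked before $\ell(f)$, then $f$ is discarded no later than that step. Hence $J$ is satisfiable.

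The condition $\sigma_i\ge0$ says that the sum of $(|\Gamma(e)|+1)p(e)$ over the edges moved to $J$ is at least the $p$-weight of all edges that leave $U$ in that step. Every edge eventually leaves $U$, and $|\Gamma(e)|\le|e|$, which gives the inequality.

The sets $\Gamma(e)$, and for each color the list of edges that affect its score, can be built in $O(\mu)$ time. An edge leaves $U$ once and then changes at most $|e|+1$ scores. We keep the unpicked colors of nonnegative score in a doubly linked list, so each change takes constant time.
\end{proof}

\begin{theorem}
\label{thm:r}
For $r\ge3$, a solution of cost at most $(1+\delta)(2-\frac2{r+1})\opt{\lpecc}$ can be found in $O(\mu(1+\log_r(1/\delta))^2)$ time.
\end{theorem}
\begin{proof}
Run \Trim{} with $c=3$, and compute a $(1/r,\delta)$-split $(A,B,R)$ of $(H',w')$. By Lemma~\ref{lem:pick}, the output $J$ of \Pick$(R,w')$ has $w'(J)\ge w'(R)/(r+1)$. Let $(x,z)$ be optimal for $\lpecc$ on $H$. The restriction of $z$ to $E'$ is feasible for $\lpvc$ on $H'$. Lemma~\ref{lem:round} with $m=r+1$ therefore shows that $I=A\cup J$ is satisfiable and
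\[
w'(E'\setminus I)\le(1+\delta)\Big(2-\frac2{r+1}\Big)\sum_{e\in E'}w'(e)z_e .
\]
The factor on the right is at least $3/2$, so Lemma~\ref{lem:trim} transfers the bound to $H$.
\end{proof}

\textbf{Key challenge.} On graphs the target is $4/3$, and we cannot afford $c=3$. Taking $c=4$ leaves nodes with three colors, where $\lpvc$ misses the constraint $\sum_{i\in C(u)}x_u^i\ge2$. We move this constraint into the objective as a Lagrangian penalty, which we call a \emph{toll}. Finding the best tolls would amount to solving the canonical LP. We show that one explicit choice suffices, and that it gives each edge the factor appropriate to its own size.

\subsection{The hypergraph with tolls}
Assume $r\ge2$, and for each edge define
\[
r_e=\max\{2,|e|\},\qquad\rho_e=2-\frac2{r_e+1}=\frac{2r_e}{r_e+1}\ge\frac43 .
\]
Let $(H',w')$ be the output of \Trim{} with $c=4$. Until the end of Section~\ref{subsec:tollround}, the notation $C(u)$, $E_i(u)$, $|e|$, and $u\in e$ refers to $H'$. To keep all weights integral, set $\eta=\delta/4$, $K'=r/\eta$, and $p(e)=\lceil K'w'(e)/(r_e+1)\rceil$ for $e\in E'$. Since $w'(e)$ is a positive integer,
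\begin{equation}
\label{eq:scale}
K'w'(e)\le(r_e+1)p(e)\le K'w'(e)+r_e\le(1+\eta)K'w'(e).
\end{equation}
Let $T$ be the set of nodes that meet exactly three colors. The toll of $u\in T$ is
\[
\tau(u)=\min_{i\in C(u)}p(E_i(u)).
\]
We build a hypergraph $H^+$ of size $O(\mu)$, with weights $w^+$, as follows.
\begin{enumerate}[leftmargin=20pt]
\item Start from $H'$, and give each $e\in E'$ the weight $w^+(e)=r_ep(e)$.
\item For each $u\in T$ and $i\in C(u)$, create a node $u_i$ and insert it into every edge of $E_i(u)$.
\item For each such node, add a \emph{toll edge} $g_u^i=\{u_i\}$ with the new color $k+1$ and weight $\tau(u)$.
\end{enumerate}
The bad pairs of $H^+$ are those of $H'$ together with the pairs $(g_u^i,e)$ for $e\in E_i(u)$.

For the analysis, fix any feasible solution $(x,z)$ to $\lpecc$ on $H$, and let $Z=\sum_{e\in E'}r_ep(e)z_e$.

\begin{lemma}
\label{lem:toll}
The optimal value of $\lpvc$ on $H^+$ is at most $Z+\tau(T)$, and $\tau(T)\le Z/2$.
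\end{lemma}
\begin{proof}
Give each $e\in E'$ the value $z_e$ and each toll edge $g_u^i$ the value $1-x_u^i$. This is feasible for $\lpvc$, because $z_e\ge x_u^i$ for $e\in E_i(u)$. By~\eqref{eq:clique}, the values of the three toll edges of $u$ sum to at most $1$, which proves the first claim. For the second, $r_e\ge|e|$ and~\eqref{eq:clique} give
\[
Z\ge\sum_{u\in T}\sum_{i\in C(u)}\sum_{e\in E_i(u)}p(e)z_e\ge\sum_{u\in T}\tau(u)\sum_{i\in C(u)}x_u^i\ge2\tau(T).\qedhere
\]
\end{proof}

\subsection{Rounding with tolls}
\label{subsec:tollround}
Let $\varepsilon=1/18$, and compute a $(1-\varepsilon,\eta)$-split $(A^+,B^+,R^+)$ of $H^+$. Let $A$, $B$, and $R$ be the intersections of its parts with $E'$. A color $i\in C(u)$ is \emph{dead} at $u$ if $E_i(u)\subseteq B$, and \emph{live} at $u$ otherwise. A node in an edge of $A$ has exactly one live color, namely the color of that edge. Let $T_*$ be the set of nodes of $T$ that lie in an edge of $A$. For $0\le j\le3$, let $T_j$ be the set of nodes of $T\setminus T_*$ with exactly $j$ live colors. Put
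\[
\Delta=2\tau(T_0)+\tau(T_1)+\varepsilon\,\tau(T_*).
\]

\begin{lemma}
\label{lem:budget}
We have $w^+(R)+(2-\varepsilon)w^+(B)+\tau(T_3)-\Delta\le(2+3\eta)Z$.
\end{lemma}
\begin{proof}
By~\eqref{eq:split} and Lemma~\ref{lem:toll},
\[
w^+(R^+)+(2-\varepsilon)w^+(B^+)\le2(1+\eta)(Z+\tau(T))\le(2+3\eta)Z+2\tau(T).
\]
We bound the contribution of the toll edges to the left side. If $u\in T_*$ lies in an edge of $A$ of color $i$, then $g_u^i\in N(A^+)=B^+$, and this edge contributes $(2-\varepsilon)\tau(u)$. If $u\in T_j$ and $i$ is live at $u$, then $g_u^i\notin A^+$, since otherwise $E_i(u)\subseteq B^+$. The toll edges of such a node thus contribute at least $j\tau(u)$. Subtracting $2\tau(T)$ from both sides gives the claim.
\end{proof}

We now give each node a list $L(u)$ of at most two colors.
\begin{enumerate}[leftmargin=30pt,label=(L\arabic*)]
\item If $u$ lies in an edge of $A$, then $L(u)$ consists of its one live color.
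\item If $u\notin T$ and $u$ lies in no edge of $A$, then $L(u)=C(u)$.
\item If $u\in T_3$, then $L(u)$ is $C(u)$ without one color $i$ that has $p(E_i(u))=\tau(u)$.
\item If $u\in T_0\cup T_1\cup T_2$, then $L(u)$ is $C(u)$ without one dead color.
\end{enumerate}
Let $F$ be the set of edges $e\in R\cup B$ such that $\ell(e)\in L(u)$ for every $u\in e$. Every node meets at most two colors in $F$. By (L1), no edge of $F$ forms a bad pair with an edge of $A$. The color of an edge in $R$ is live at all of its nodes, and only (L3) omits a live color. Hence
\begin{equation}
\label{eq:R}
p(R\setminus F)\le\tau(T_3).
\end{equation}
The term $\tau(T_3)$ in Lemma~\ref{lem:budget} will pay for this loss. To cover the shortfall $\Delta$, we use the slack on the edges of $B$, along with the fact that some of them return in $F$.

\begin{lemma}
\label{lem:lists}
The choices in \textup{(L4)} can be made deterministically in $O(\mu)$ time so that
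\[
p(B\setminus F)+\Delta\le(1-\varepsilon)\,w^+(B).
\]
\end{lemma}
\begin{proof}
For $e\in B$ and $u\in e$, call $u$ \emph{open for $e$} if $u\in T_0\cup T_1$ and $\ell(e)$ is dead at $u$. Define the charge
\[
\kappa(e,u)=\begin{cases}2/3&\text{if $u$ is open for $e$ and $u\in T_0$,}\\1/2&\text{if $u$ is open for $e$ and $u\in T_1$,}\\\varepsilon/2&\text{otherwise.}\end{cases}
\]
A node of $T_0$ has three dead colors, and a node of $T_1\cup T_*$ has two. For each dead color $i$ at such a node, $E_i(u)\subseteq B$ and $p(E_i(u))\ge\tau(u)$. Therefore
\begin{equation}
\label{eq:charge}
\Delta\le\sum_{e\in B}p(e)\sum_{u\in e}\kappa(e,u).
\end{equation}

Let $B^\circ$ be the set of edges $e\in B$ such that $|e|\in\{2,3\}$ and every node of $e$ is open for $e$. Set $\pi_e=\prod_{u\in e}\kappa(e,u)$ for $e\in B^\circ$, and $\pi_e=0$ for $e\in B\setminus B^\circ$. Suppose that each node in (L4) independently omits a uniformly random dead color. If $u$ is open for $e$, then $\ell(e)\in L(u)$ with probability exactly $\kappa(e,u)$. So the expected value of $p(B^\circ\cap F)$ is $\sum_{e\in B}p(e)\pi_e$.

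We fix the choices one node at a time, never decreasing the conditional expectation of $p(B^\circ\cap F)$. A node $u$ has at most three options, and the edges of $B^\circ$ have at most three nodes, so this takes $O(|E(u)|)$ time at $u$. The resulting lists satisfy
\begin{equation}
\label{eq:return}
p(B\setminus F)\le\sum_{e\in B}p(e)(1-\pi_e).
\end{equation}
Since $w^+(e)=r_ep(e)$, by~\eqref{eq:charge} and~\eqref{eq:return} it suffices to prove that every $e\in B$ satisfies
\[
1-\pi_e+\sum_{u\in e}\kappa(e,u)\le\frac{17}{18}\,r_e .
\]
There are three cases.
\begin{itemize}[leftmargin=20pt]
\item If $r_e\ge4$, the left side is at most $1+\frac23r_e\le\frac{11}{12}r_e$.
\item If $r_e\le3$ and $e\notin B^\circ$, then $e$ has at most $r_e$ nodes, and at most $r_e-1$ of them are open. The left side is at most $1+\frac23(r_e-1)+\frac1{36}$. This is $\frac{61}{36}<\frac{17}9$ for $r_e=2$, and $\frac{85}{36}<\frac{17}6$ for $r_e=3$.
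\item If $e\in B^\circ$, the left side equals $1-\prod_u\kappa(e,u)+\sum_u\kappa(e,u)$, which is nondecreasing in each charge on $[0,1]$. It is therefore at most $1-(\frac23)^{r_e}+\frac23r_e$. This is $\frac{17}9$ for $r_e=2$, and $\frac{73}{27}<\frac{17}6$ for $r_e=3$.\qedhere
\end{itemize}
\end{proof}

Algorithm~\ref{alg:toll} collects these steps.

\begin{algorithm}[ht]
\caption{\Toll$(H,w,\delta)$}
\label{alg:toll}
\begin{algorithmic}
\State $(H',w')\gets$ \Trim$(H,w,4)$
\State Compute $p$, the tolls $\tau$, and the weighted hypergraph $(H^+,w^+)$
\State $(A^+,B^+,R^+)\gets$ \FindSplit$(H^+,w^+,17/18,\delta/4)$
\State Choose lists by (L1)--(L4) as in Lemma~\ref{lem:lists}, and form the set $F$
\State $J\gets$ \Pick$(F,p)$, treating $F$ as a set of edges of $H'$
\State \Return $I=(A^+\cap E')\cup J$
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:toll}
Algorithm~\ref{alg:toll} runs in $O(\mu\log^2(2/\delta))$ time. It returns a satisfiable set $I$ such that every feasible solution $(x,z)$ to $\lpecc$ satisfies
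\[
w(E\setminus I)\le(1+\delta)\sum_{e\in E}\Big(2-\frac2{r_e+1}\Big)w(e)z_e .
\]
\end{theorem}
\begin{proof}
The call to \FindSplit{} has $h=O(\log(2/\delta))$, and all other steps take linear time. The set $I=A\cup J$ is satisfiable because $A$ and $J$ are, and no bad pair joins $A$ to $F$. We apply Lemma~\ref{lem:pick}, then~\eqref{eq:R} together with Lemma~\ref{lem:lists}, and finally Lemma~\ref{lem:budget}:
\begin{align*}
\sum_{e\in E'\setminus I}(r_e+1)p(e)&\le\sum_{e\in R\cup B}(r_e+1)p(e)-p(F)\\
&=w^+(R)+w^+(B)+p(R\setminus F)+p(B\setminus F)\\
&\le w^+(R)+(2-\varepsilon)w^+(B)+\tau(T_3)-\Delta\\
&\le(2+3\eta)Z.
\end{align*}
Since $2Z=\sum_{e\in E'}\rho_e(r_e+1)p(e)z_e$, using~\eqref{eq:scale} on both sides yields
\[
w'(E'\setminus I)\le\Big(1+\frac{3\eta}2\Big)(1+\eta)\sum_{e\in E'}\rho_ew'(e)z_e\le(1+\delta)\sum_{e\in E'}\rho_ew'(e)z_e .
\]
Lemma~\ref{lem:trim}, with $c=4$ and $a_e=(1+\delta)\rho_e\ge4/3$, completes the proof.
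\end{proof}

\subsection{The combined guarantee}
Suppose $\OPT>0$, and let $D^*$ be the set of edges left unsatisfied by any optimal solution. Define
\[
\bar r=\frac1{\OPT}\sum_{e\in D^*}r_e\,w(e).
\]
This is the weighted average size of the edges in $D^*$, with singletons counted as size two, so $\bar r\le r$. The algorithms do not need to know it. If $\OPT=0$, all of them return an optimal solution.

\begin{theorem}
\label{thm:main}
Let $k\ge3$, $r\ge2$, and $q=\min\{k,r+1\}$. There are deterministic combinatorial algorithms for \minecc{} that find:
\begin{enumerate}[leftmargin=25pt,label=\textup{(\alph*)}]
\item a solution of cost at most $(1+\delta)(2-2/q)\opt{\lpecc}$ in $O(\mu(1+\log_q(1/\delta))^2)$ time, and in particular a $(2-2/q+q^{-c})$-approximation in $O(\mu)$ time for every constant $c\ge1$;
\item a $(2-2/q)$-approximation in $O(\mu\log_q^2W)$ time;
\item a $\min\{2-2/k,\,2-2/(\bar r+1)\}$-approximation in $O(\mu\log^2(rW))$ time.
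\end{enumerate}
\end{theorem}
\begin{proof}
For (a), use Theorem~\ref{thm:k} if $q=k$, Theorem~\ref{thm:r} if $q=r+1\ge4$, and Theorem~\ref{thm:toll} if $r=2$. The linear-time statement follows with $1/\delta=\lceil2q^c\rceil$.

For (b), apply (a) with $\delta=1/(2qW)$. The cost is then less than $(2-2/q)\OPT+1/q$. Both the cost and $(2-2/q)\OPT$ are multiples of $1/q$, so the cost is at most $(2-2/q)\OPT$. The runtime follows from $q\le k\le W$.

For (c), apply Theorem~\ref{thm:toll} to the integral solution in which $z$ is the indicator of $D^*$. The function $a\mapsto2-2/(a+1)$ is concave. By Jensen's inequality, the cost is at most $(1+\delta)X$, where
\[
X=\Big(2-\frac2{\bar r+1}\Big)\OPT=\frac{2S\cdot\OPT}{S+\OPT}\qquad\text{and}\qquad S=\sum_{e\in D^*}r_ew(e).
\]
We have $X<2W$, and the integer $S+\OPT$ is at most $(r+1)W$. Taking $\delta=1/(2(r+1)W^2)$ makes $\delta X<1/(S+\OPT)$. Both $X$ and the cost are multiples of $1/(S+\OPT)$, so the cost is at most $X$. We return the better of this solution and the one from (b).
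\end{proof}

\section{Conclusions}
For three or more colors, the approximation factor of the canonical \minecc{} relaxation can be attained by a deterministic combinatorial algorithm in nearly linear time, and approached in linear time. We do not speed up the exact solution of the case $k=2$, which contains weighted bipartite \vc{} and leaves no slack in Lemma~\ref{lem:round}. Our results are theoretical, and it remains to test the algorithms on the benchmark hypergraphs used in~\cite{hanveldt}. It is also open whether the factor $2-2/q$ itself can be reached in $O(\mu)$ time.

\end{document}
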